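\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\fM}{\mathfrak{M}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Extension of the $\nu$-metric]{Extension of the $\nu$-metric:
dependence on the number of inputs and outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ball and Sasane extended Vinnicombe's $\nu$-metric to plants over the
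algebra $QA$, and suggested that their method might go no further. We
study how far one can go among closed unital complex subalgebras $R$
of $H^\infty$. By a $\nu$-metric we mean a metric on the plants with
coprime factorizations over $R$ which on each pair equals either the
boundary chordal distance or $1$, is continuous in the graph topology,
and satisfies Vinnicombe's robustness inequality. Its existence turns
out to depend on the size of the plants: for each $n\geq 2$ we
construct an algebra containing $QA$ whose $p\times m$ plants carry a
$\nu$-metric exactly when $p+m\leq n$. We also show that $\nu$-metrics
exist in all sizes if and only if the Ball--Sasane axioms can be met
with a $C^*$-subalgebra of $L^\infty$, and that for an algebra with
$k$ generators the size $k\times 1$ decides this. Finally, for plants
with at least two inputs, Vinnicombe's Fredholm index formula defines
a metric if and only if $R\subset QA$.
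\end{abstract}

\maketitle

\section{Introduction}

Let $R$ be an integral domain of stable transfer functions, with field
of fractions $\mF(R)$. In the {\em stabilization problem} one is
handed a plant $P\in\mF(R)^{p\times m}$, with $m$ inputs and $p$
outputs, and looks for a controller $C\in\mF(R)^{m\times p}$ for which
$$
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}
\begin{bmatrix}-C& I\end{bmatrix}
$$
has entries in $R$. In this article $R$ is always a closed unital
complex subalgebra of $H^\infty$ on the unit disk $\mD$, and we simply
call it an {\em algebra}. The {\em stability margin} $\mu_{P,C}$ is
$\|H(P,C)\|_\infty^{-1}$ if $C$ stabilizes $P$, and $0$ if it does
not. We write $\mS(R,p,m)$ for the set of plants having right and left
coprime factorizations over $R$.

The {\em robust stabilization problem} asks that $C$ keep working when
$P$ is perturbed, and so it calls for a distance between plants.
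Vinnicombe \cite{Vin} obtained one for rational plants from the
chordal distance $\kappa(P,Q)$ between the frequency responses on the
circle $\mT$, by raising its value to $1$ whenever a winding number
test fails. For nonrational plants there can be several reasonable
tests \cite{RS}, and we do not wish to prescribe one. We therefore
call a metric $d$ on $\mS(R,p,m)$ a {\em $\nu$-metric} if
\begin{itemize}
\item[(V1)] $d(P,Q)\in\{\kappa(P,Q),1\}$ for all $P,Q$;
\item[(V2)] $d(P,P_i)\to0$ whenever $P_i\to P$ in the graph topology;
\item[(V3)] $\mu_{Q,C}\geq\mu_{P,C}-d(P,Q)$ for all $P,Q$ and all
$C\in\mS(R,m,p)$.
\end{itemize}
Condition (V2) rules out the discrete metric.

Ball and Sasane \cite{BS1} built an abstract $\nu$-metric from an
index on a Banach algebra $S\supset R$, subject to axioms (A1)--(A4).
In \cite{BS2} they verified these axioms for
$$
S=QC:=(H^\infty+C(\mT))\cap\overline{(H^\infty+C(\mT))},\qquad
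R=QA:=H^\infty\cap QC.
$$
They deduced that Vinnicombe's candidate
\begin{equation}\label{eq_V}
d_V(P,Q):=\begin{cases}
\kappa(P,Q)&\text{if $T_{G_P^*G_Q}$ is Fredholm of index $0$},\\
1&\text{otherwise}
\end{cases}
\end{equation}
is a $\nu$-metric on $\mS(QA,p,m)$ for all $p,m$. Here $G_P$ is the
matrix of right coprime factors of $P$, and $T_\Phi$ is the Toeplitz
operator with symbol $\Phi$. They also suggested that $QA$ and $QC$
may be the largest subalgebras of $H^\infty$ and $L^\infty$ to which
their approach applies.

The axioms make no reference to $p$ and $m$, so one might expect the
existence of a $\nu$-metric to be a property of $R$ alone. Our main
result is that it is not, and that the extension can break down at any
prescribed size.

\begin{theorem}\label{thm_size}
For every integer $n\geq2$ there is an algebra $R_n$, with
$QA\subset R_n\subset H^\infty$, such that $\mS(R_n,p,m)$ carries a
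$\nu$-metric if and only if $p+m\leq n$.
\end{theorem}

The algebra $R_n$ is obtained by adjoining finitely many explicit
functions to $QA$. In a half-plane variable $s$, they are products of
$(1+s)^{2i}$ with polynomials in delays. The threshold comes from a
maximum principle for the chordal distance on certain cones of complex
dimension at least $p+m$.

If all sizes are required at once, then the axioms of Ball and Sasane
are necessary as well as sufficient. Let $C^*(R)$ be the
$C^*$-subalgebra of $L^\infty$ generated by $R$. We say that $R$ has
{\em $k$ generators} if, for some $F\in R^k$, the quotients
$a(F)/b(F)$, with $a,b$ polynomials and $b(F)$ invertible in $R$, are
dense in $R$.

\begin{theorem}\label{thm_all}
For an algebra $R$, the following are equivalent.
\begin{itemize}
\item[(a)] $\mS(R,p,m)$ carries a $\nu$-metric for all $p,m$.
\item[(b)] $\mS(R,p,1)$ carries a $\nu$-metric for all $p$.
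\item[(c)] Every $f\in R$ with a logarithm in $C^*(R)$ is invertible
in $R$.
\item[(d)] {\em (A1)--(A4)} hold for some $C^*$-subalgebra $S$ of
$L^\infty$ and some index on $S$.
\end{itemize}
If $R$ has $k$ generators, they are also equivalent to the existence
of a $\nu$-metric on $\mS(R,k,1)$. For $k\geq3$, this last space
cannot be replaced by $\mS(R,k-2,1)$.
\end{theorem}

For the particular formula \eqref{eq_V}, the suggestion of \cite{BS2}
is correct as soon as there are two inputs.

\begin{theorem}\label{thm_QA}
Let $R$ be an algebra, $p\geq1$ and $m\geq2$. Then $d_V$ is a metric
on $\mS(R,p,m)$ if and only if $R\subset QA$.
\end{theorem}

The closest later work is \cite{Sas1,FS,Sas2}. In \cite{Sas1,FS} the
Fredholm index is replaced by a winding number on circles close to
$\mT$, and this is the test we use on $R_n$. Those papers assert that
it yields a metric on all stabilizable plants over $H^\infty$. That
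assertion is incompatible with Theorem~\ref{thm_size}, and we locate
the difficulty in Remark~\ref{rem_Sasane}. In \cite{Sas2} the abstract
theory is freed from normalized factorizations when $p=m=1$. For
$H^\infty$, the chordal distance is then measured on a set larger than
the boundary, so (V1) is given up.

Condition (c) is a form of the generalized argument principle of
Stolzenberg \cite{Sto}. The use of zero sets of several functions to
obtain maximum principles is familiar from the theory of generalized
Shilov boundaries \cite{Bas}. To reach the exact threshold we combine
it with a degree computation.

The remaining sections are arranged as follows:
\begin{enumerate}
\item Section~\ref{sec_recap} fixes the setup, and gives one tool for
excluding $\nu$-metrics and one for constructing them.
\item Section~\ref{sec_Rn} constructs $R_n$ and proves
Theorem~\ref{thm_size}.
\item Sections~\ref{sec_all} and \ref{sec_QA} prove
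Theorems~\ref{thm_all} and \ref{thm_QA}, respectively.
\end{enumerate}

\section{Recap of the setup, and two tools}\label{sec_recap}

We write $\inv S$ for the group of invertible elements of $S$, and
$\fM(S)$ for its maximal ideal space. The Euclidean norm of a vector
and the operator norm of a complex matrix are denoted by $|\cdot|$.
The axioms of \cite{BS1} are these.
\begin{itemize}
\item[(A1)] $R$ is a unital commutative integral domain.
\item[(A2)] $R$ lies in a unital commutative semisimple complex Banach
algebra $S$ with involution.
\item[(A3)] There is a locally constant homomorphism $\iota$ (the
{\em index}) from $\inv S$ to an Abelian group, with
$\iota(a^*)=-\iota(a)$.
\item[(A4)] $R\cap\ker\iota=\inv R$.
\end{itemize}

\medskip
\noindent{\bf The matrices $G_P,\widetilde G_P,\widetilde K$:}
A plant $P$ belongs to $\mS(R,p,m)$ if
$P=ND^{-1}=\widetilde D^{-1}\widetilde N$, with factors over $R$ such
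that
$$
G_P:=\begin{bmatrix}N\\ D\end{bmatrix}\quad\text{and}\quad
\widetilde G_P:=\begin{bmatrix}-\widetilde D&\widetilde N\end{bmatrix}
$$
are, respectively, left and right invertible over $R$. The matrix
$G_P$ is unique up to a right factor in $GL_m(R)$. Convergence
$P_i\to P$ in the {\em graph topology} means that $G_{P_i}\to G_P$ in
norm for suitable choices of these matrices. For a controller with
left coprime factorization $C=\widetilde D_C^{-1}\widetilde N_C$, put
$\widetilde K=[\,-\widetilde N_C\;\;\widetilde D_C\,]$. Then
\begin{equation}\label{eq_H}
H(P,C)=G_P(\widetilde KG_P)^{-1}\widetilde K,
\end{equation}
and $C$ stabilizes $P$ exactly when $\det(\widetilde KG_P)\in\inv R$.

\medskip
\noindent{\bf Normalization:}
By spectral factorization, $G_P^*G_P=U^*U$ on $\mT$ for some
$U\in GL_m(H^\infty)$, and then $G_PU^{-1}$ is normalized. The same
goes for left factorizations. This change does not affect the test in
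\eqref{eq_V}. As in \cite{Sas2}, we do not require $U$ to have entries
in $R$. For $R=QA$ it automatically does, because
$U^*=G_P^*G_PU^{-1}$ has entries in $H^\infty+C(\mT)$. Hence our
$\mS(QA,p,m)$ is the class considered in \cite{BS2}.

\medskip
\noindent{\bf The chordal distance:}
Let $X\subset\fM(R)$ consist of the restrictions to $R$ of the
characters of $L^\infty$. Thus $C^*(R)=C(X)$. For $x\in\fM(R)$, let
$$
E_P(x):=\ran G_P(x)=\ker\widetilde G_P(x)\subset\mC^{p+m},
$$
and let $\Pi_P(x)$ be the orthogonal projection onto this
$m$-dimensional space. Put
\begin{align*}
\kappa_x(P,Q)&:=|\Pi_P(x)-\Pi_Q(x)|\\
&\phantom{:}=\max\{|\langle v,u\rangle|:
v\in E_Q(x),\ u\perp E_P(x),\ |u|=|v|=1\},
\end{align*}
and $\kappa(P,Q):=\max_{x\in X}\kappa_x(P,Q)$. Then $\kappa$ is a
metric, equal to $\|\widetilde G_QG_P\|_\infty$ for normalized
factorizations. We have $\kappa(P,Q)<1$ exactly when
$\det(G_P^*G_Q)\in\inv L^\infty$.

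\medskip

All our negative results rest on the following observation.

\begin{lemma}\label{lem_path}
Let $d$ be a metric on $\mS(R,p,m)$ satisfying {\em (V1)} and
{\em (V2)}. Suppose that $G_{P_t}$ and $G_{Q_t}$ are norm continuous
in $t\in[0,1]$, that $P_0=Q_0$, and that
$\det(G_{P_t}^*G_{Q_t})\in\inv L^\infty$ for all $t$. Then
$d(P_1,Q_1)=\kappa(P_1,Q_1)<1$.
\end{lemma}

\begin{proof}
The continuous function $t\mapsto\kappa(P_t,Q_t)$ has a maximum $c<1$.
By (V2) and the triangle inequality, $t\mapsto d(P_t,Q_t)$ is
continuous. It starts at $0$ and takes values in $[0,c]\cup\{1\}$, so
it never equals $1$.
\end{proof}

Our positive results use the next proposition. Its proof is the
homotopy argument of \cite{Vin,BS1,Sas2}, which we repeat because we
need it for matrices without normalization.

\begin{proposition}\label{prop_exist}
Let $Y$ be compact, $X\subset Y\subset\fM(R)$, and let $\Gamma$ be an
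open subgroup of $\inv C(Y)$. Assume that
\begin{itemize}
\item[(i)] $R\cap\Gamma=\inv R$, and
\item[(ii)] $\kappa_y(P,Q)\leq\kappa(P,Q)$ for all $y\in Y$ and
$P,Q\in\mS(R,p,m)$.
\end{itemize}
Set $d(P,Q)=\kappa(P,Q)$ if $\det(G_P^*G_Q)\in\Gamma$, and $d(P,Q)=1$
otherwise. Then $d$ is a $\nu$-metric on $\mS(R,p,m)$.
\end{proposition}

\begin{proof}
The group $\Gamma$ is a union of components of $\inv C(Y)$. It
contains the strictly positive functions, and is therefore closed
under conjugation. It follows that $d$ is well defined and symmetric,
vanishes exactly on the diagonal, and satisfies (V1) and (V2).

We use the angle $\arccos(|\langle u,v\rangle|/(|u||v|))$ between
nonzero vectors, which obeys the triangle inequality. The {\em minimal
angle} between two subspaces is the least angle between their nonzero
vectors.

Suppose that $d(P,Q)<1$, and put $\beta=\arcsin d(P,Q)$. Let $B$ be a
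continuous $m\times(p+m)$ matrix function on $Y$ such that the minimal
angle between $\ker B(y)$ and $E_P(y)$ always exceeds $\beta$. We
claim that
\begin{equation}\label{eq_B}
\det(BG_Q)\in\det(BG_P)\,\Gamma .
\end{equation}
Indeed, let $0\neq v\in E_Q(y)$ and $0\leq t\leq1$. By (ii), the
vector $\Pi_Pv+t(v-\Pi_Pv)$ is nonzero and makes an angle at most
$\beta$ with $\Pi_Pv$. So it is not in $\ker B(y)$. Thus
$\det\big(B(\Pi_P+t(I-\Pi_P))G_Q\big)$ is a path in $\inv C(Y)$ from
$$
\det(BG_P)\det(G_P^*G_Q)/\det(G_P^*G_P)
$$
to $\det(BG_Q)$, which proves \eqref{eq_B}.

For the triangle inequality we may assume $d(P',P)+d(P,Q)<1$. Then
$\alpha:=\arcsin d(P',P)$ satisfies $\alpha+\beta<\pi/2$. By (ii), the
minimal angle between $\ker G_{P'}(y)^*$ and $E_P(y)$ is at least
$\pi/2-\alpha$. So \eqref{eq_B} applies with $B=G_{P'}^*$, and
$$
d(P',Q)=\kappa(P',Q)\leq d(P',P)+d(P,Q).
$$

For (V3) we may assume $\mu_{P,C}>d(P,Q)$. By \eqref{eq_H},
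$H(P,C)(y)$ is the projection onto $E_P(y)$ along
$\ker\widetilde K(y)$. Its norm is the reciprocal of the sine of the
minimal angle between these spaces, and is at most
$\|H(P,C)\|_\infty$. Hence $\mu_{P,C}\leq1$, and this angle is at
least $\gamma:=\arcsin\mu_{P,C}>\beta$. Now \eqref{eq_B} with
$B=\widetilde K$, together with (i), shows that $C$ stabilizes $Q$.
The minimal angle between $E_Q(y)$ and $\ker\widetilde K(y)$ is at
least $\gamma-\beta$, and so
$\mu_{Q,C}\geq\sin(\gamma-\beta)\geq\sin\gamma-\sin\beta$.
\end{proof}

\section{The $\nu$-metric when $R=R_n$}\label{sec_Rn}

Fix $n\geq2$, and positive integers $j,l$ with $j+l=n+1$. Put
\begin{gather*}
V:=\{w\in\mC^{j\times l}:\operatorname{rank}w\leq1\},\\
L:=\{w\in V:|w|=1\},\qquad V(r):=\{w\in V:|w|\leq r\}.
\end{gather*}
The cone $V$ is an irreducible algebraic variety of dimension $n$,
smooth away from $0$. The set $L$ is a compact connected manifold of
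real dimension $2n-1$, and we orient $rL$ as the boundary of $V(r)$.

Let $\calA(r)$ be the Banach algebra of continuous functions on $V(r)$
which are holomorphic where $0<|w|<r$. Since $V(r)$ is a union of
disks centered at $0$, each such function attains its maximum modulus
on $rL$.

\subsection{A maximum principle for the chordal distance}

For a continuous map $\Phi:rL\to\mC^n\setminus\{0\}$, let $\deg\Phi$
be the degree of $\Phi/|\Phi|:rL\to S^{2n-1}$. It is zero if $\Phi$
takes values in a proper subspace. It is also zero if $\Phi$ has a
continuous zero-free extension to the contractible set $V(r)$.

\begin{lemma}\label{lem_degree}
If $\Phi\in\calA(r)^n$ has no zero on $rL$, and $\Phi(w_0)=0$ for some
$w_0\neq0$, then $\deg\Phi>0$.
\end{lemma}

\begin{proof}
Let $Z$ be the connected component containing $w_0$ of the analytic
set $\{w\in V:0<|w|<r,\ \Phi(w)=0\}$. Then $Z\cup\{0\}$ is compact. A
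coordinate function which is nonzero at $w_0$ attains its maximum
modulus on $Z$, and so is constant on $Z$. Hence $Z$ itself is
compact. All coordinates are then constant on it, so $w_0$ is an
isolated zero. Consequently the image of $\Phi$ contains a
neighborhood of $0$.

By Sard's theorem, this neighborhood contains a regular value
$c\neq\Phi(0)$ with $|c|<\min_{rL}|\Phi|$. For small $\epsilon$, the
map $\Phi-c$ has no zero in $V(\epsilon)$, and so has degree $0$ on
$\epsilon L$. Therefore $\deg\Phi=\deg(\Phi-c)$ is the signed number
of zeros of $\Phi-c$ with $\epsilon<|w|<r$. There is at least one, and
all signs are positive because $\Phi$ is holomorphic.
\end{proof}

In the next statement, $E_P(w)$, $E_Q(w)$ and $\kappa_w$ are defined
from the given matrices by the formulas of Section~\ref{sec_recap}.

\begin{proposition}\label{prop_max}
Let $p+m\leq n$. Let $G_P,G_Q\in\calA(r)^{(p+m)\times m}$ and
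$\widetilde G_Q\in\calA(r)^{p\times(p+m)}$ have full rank at every
point, with $\widetilde G_QG_Q=0$. Then
$$
\max_{w\in V(r)}\kappa_w=\max_{w\in rL}\kappa_w .
$$
\end{proposition}

\begin{proof}
Adding zero rows to $G_P,G_Q$ and an identity block to
$\widetilde G_Q$, we may assume that $p+m=n$. Let $c$ be the maximum
over $rL$, and suppose that $\kappa_{w_0}>c$. Then $c<1$, and by
continuity we may take $w_0\neq0$. Choose unit vectors $v\in E_Q(w_0)$
and $u\perp E_P(w_0)$ with $\langle v,u\rangle>c$. For $0\leq t\leq1$
put
$$
u_t:=(1-t)u+tv,\qquad
\Phi_t(w):=\begin{bmatrix}\widetilde G_Q(w)v\\
G_P(w)^{\top}\,\overline{u_t}\end{bmatrix}\in\mC^n .
$$
If $\Phi_t(w)=0$, then $v\in E_Q(w)$ and $u_t\perp E_P(w)$. Since
$\langle v,u_t\rangle>c$ and $|u_t|\leq1$, this forces $\kappa_w>c$.
Thus no $\Phi_t$ vanishes on $rL$. As $\Phi_0(w_0)=0$,
Lemma~\ref{lem_degree} gives $\deg\Phi_1=\deg\Phi_0>0$. Conjugating
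the last $m$ coordinates of $\Phi_1$, we obtain
\begin{equation}\label{eq_nonzero}
\deg(Mv)\neq0,\qquad\text{where}\quad
M(w):=\begin{bmatrix}\widetilde G_Q(w)\\ G_P(w)^*\end{bmatrix}.
\end{equation}

We now compute this degree in another way. Since $c<1$, the
$n\times n$ matrix $M$ is invertible on $rL$. So there is a map
$$
rL\times S^{2n-1}\to S^{2n-1},\qquad
(w,\xi)\mapsto M(w)\xi/|M(w)\xi| .
$$
Its degree in the first variable is $\deg(Mv)$, and its degree in the
second is $1$. By the K\"unneth formula,
$$
H^{2n-1}(rL\times S^{2n-1})=H^{2n-1}(rL)\oplus H^{2n-1}(S^{2n-1}).
$$
Hence every continuous map $\xi:rL\to\mC^n\setminus\{0\}$ satisfies
$$
\deg(M\xi)=\deg(Mv)+\deg\xi .
$$
Take for $\xi$ the first column of $G_Q$. It has no zero in $V(r)$, so
$\deg\xi=0$. The first $p$ coordinates of $M\xi$ vanish, so
$\deg(M\xi)=0$. This contradicts \eqref{eq_nonzero}.
\end{proof}

\subsection{The algebra $R_n$}

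Define polynomial maps $a_i:\mC^{2i-1}\to\mC^i$ recursively by
$$
a_1(\lambda)=\lambda,\qquad
a_i(\lambda,\eta,\lambda')=
\Big(\lambda\,\frac{1+\eta}{2},\ \frac{1-\eta}{2}\,a_{i-1}(\lambda')\Big).
$$
By induction, $a_i$ maps $\mT^{2i-1}$ onto the unit sphere of $\mC^i$.
Regarding the values as columns, we see that
$\Psi(\lambda,\lambda'):=a_j(\lambda)a_l(\lambda')^\top$ maps
$\mC^{2n}$ into $V$, and $\mT^{2n}$ onto $L$. Fix rationally
independent positive numbers $\tau_1,\dots,\tau_{2n}$, and set
\begin{equation}\label{eq_F}
F=F_{j,l}:=(1+s)^{2i}\,\Psi(e^{-\tau_1s},\dots,e^{-\tau_{2n}s}),
\qquad s=\frac{1-z}{1+z},
\end{equation}
where now $i=\sqrt{-1}$ and the power is the principal one. As a
function of $s$, $F$ is bounded and Lipschitz in the closed right
half-plane. As a function of $z$, it has entries in $H^\infty$, takes
values in $V$, and is continuous on $\overline{\mD}\setminus\{-1\}$.
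Since $\arg(1+s)=-\theta/2$ at $z=e^{i\theta}$,
\begin{equation}\label{eq_saw}
F(e^{i\theta})\text{ has rank one and norm }e^\theta
\qquad(-\pi<\theta<\pi).
\end{equation}

Choose distinct points $\zeta_1,\dots,\zeta_n\in\mT$. Let $R^0$ be the
ring generated by $QA$ and the entries of the matrices
$$
F_j(z):=F_{j,n+1-j}(\zeta_jz)\qquad(1\leq j\leq n).
$$
We define $R_n$ to be the closure in $H^\infty$ of
$$
\{f/g: f,g\in R^0,\ g\in\inv H^\infty\}.
$$
If such quotients $f/g$ converge to an element of $\inv H^\infty$,
then eventually $f\in\inv H^\infty$, and $g/f$ converges to its
inverse. Hence
\begin{equation}\label{eq_full}
R_n\cap\inv H^\infty=\inv R_n .
\end{equation}

\subsection{Existence when $p+m\leq n$}

We will use the following standard facts; see
\cite[Chapters V, VIII and IX]{Gar}.

\begin{proposition}\label{prop_Gar}
The disk $\mD$ is open and dense in $\fM(H^\infty)$. Each
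$y\in\fM(H^\infty)$ has a unique representing probability measure
$\rho_y$ on $\fM(L^\infty)$. It depends weak-$*$ continuously on $y$,
and corresponds to harmonic measure if $y\in\mD$. If $y\notin\mD$,
then every function in $QC$ is constant on the support $\Sigma_y$ of
$\rho_y$.
\end{proposition}

\begin{lemma}\label{lem_support}
Let $F$ be given by \eqref{eq_F}, and let
$y\in\fM(H^\infty)\setminus\mD$. Then $F(\Sigma_y)$ is a single point,
or one of the sets $e^{\pi}L$, $e^{-\pi}L$, or their union.
\end{lemma}

\begin{proof}
If $y$ lies over a point of $\mT$ other than $-1$, then $F$ is
constant on $\Sigma_y$ by continuity. Otherwise, in the half-plane
variable, $y$ is the limit of a net $s_\alpha$ with
$|s_\alpha|\to\infty$. We may assume that
$\sigma_\alpha:=\operatorname{Re}s_\alpha$ either tends to $0$ or is
bounded below by some $\sigma>0$.

In the first case, since $F$ is bounded and Lipschitz,
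$$
\int|F-F(s_\alpha)|\,d\rho_{s_\alpha}\leq \text{const}\cdot
\int_{\mR}\min\{1,\sigma_\alpha\sqrt{1+t^2}\}\,\frac{dt}{1+t^2}\to0 .
$$
So $F=F(y)$ on $\Sigma_y$.

In the second case, write $s=i\omega$ on the boundary, and identify
measurable sets of $\omega$'s with clopen subsets of $\fM(L^\infty)$.
Bounded intervals have $\rho_y$-measure zero. Let $(J,r)$ be either
$((0,\infty),e^{-\pi})$ or $((-\infty,0),e^{\pi})$. Then
$F(\Sigma_y\cap J)\subset rL$. It suffices to prove equality when
$\rho_y(J)>0$.

Fix $w\in L$ and $\epsilon>0$. By Kronecker's theorem there is an
$\ell>0$ such that, on every interval of length $\ell$, the function
$\Psi(e^{-i\tau_1\omega},\dots,e^{-i\tau_{2n}\omega})$ comes within
$\epsilon$ of every point of $L$. On each such interval far enough out
in $J$, the factor $(1+i\omega)^{2i}$ stays within $\epsilon$ of a
constant of modulus $r$. The set $L$ is invariant under unimodular
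scalars, and the first of these two functions is Lipschitz. So there
is a $\delta>0$ such that
$$
\mathcal E:=\{\omega\in J:|F(i\omega)-rw|<(2r+1)\epsilon\}
$$
meets each of these intervals in a set of length at least $\delta$.
The Poisson kernel at $s_\alpha$ varies by a factor at most
$e^{\ell/\sigma}$ on an interval of length $\ell$. Summing over
consecutive intervals and passing to the limit, we get
$$
\rho_y(\mathcal E)\geq\delta\ell^{-1}e^{-\ell/\sigma}\rho_y(J)>0 .
$$
Since $\epsilon$ was arbitrary, $rw$ lies in the compact set
$F(\Sigma_y\cap J)$.
\end{proof}

\begin{theorem}\label{thm_positive}
Let $p+m\leq n$. For $P,Q\in\mS(R_n,p,m)$, set $d(P,Q)=\kappa(P,Q)$ if
$\det(G_P(z)^*G_Q(z))$ is bounded away from zero on some annulus
$r_0<|z|<1$ and has winding number $0$ on the circles $|z|=r$,
$r_0<r<1$. Set $d(P,Q)=1$ otherwise. Then $d$ is a $\nu$-metric.
\end{theorem}

\begin{proof}
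Let $Y$ be the set of restrictions to $R_n$ of the points of
$\fM(H^\infty)\setminus\mD$. It is compact and contains $X$. Given
$\varphi\in\inv C(Y)$, regard it as a function on
$\fM(H^\infty)\setminus\mD$, and extend it continuously to
$\fM(H^\infty)$. The extension is bounded away from zero on an annulus
$r_0<|z|<1$. Its winding number there does not depend on the
extension, since the difference of two extensions tends to $0$ as
$|z|\to1$. Let $\Gamma$ be the open subgroup of $\inv C(Y)$ on which
this winding number is zero. Then $d$ is the function in
Proposition~\ref{prop_exist}. Condition (i) there follows from the
argument principle and \eqref{eq_full}.

To check (ii), fix $y\in\fM(H^\infty)\setminus\mD$. The functions in
$QA$ are constant on $\Sigma_y$. So are all but at most one of the
$F_j$, because their points of discontinuity are distinct. If all of
them are constant, then $y$ agrees on $R_n$ with any point of
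$\Sigma_y$, and (ii) is trivial.

Otherwise let $F_j$ be the exceptional one, and let $V$ be its cone.
By Lemma~\ref{lem_support} there is an $r$ with
$$
rL\subset F_j(\Sigma_y)\subset V(r).
$$
Also $F_j(y)\in V(r)$, since the $2\times2$ minors of $F_j$ vanish and
$F_j(y)=\int F_j\,d\rho_y$.

Given $f\in R^0$, replace all generators other than the entries of
$F_j$ by their constant values. This gives a polynomial $f^\sharp$
with
\begin{equation}\label{eq_sharp}
f(x)=f^\sharp(F_j(x))\qquad(x\in\Sigma_y\cup\{y\}).
\end{equation}
If $g\in R^0\cap\inv H^\infty$, then $g^\sharp$ has no zero on $rL$.
It then has no zero in $V(r)$. Indeed, each irreducible component of
its zero set in $V$ has dimension at least $n-1\geq1$, so it is
connected and unbounded.

Thus every quotient in the definition of $R_n$ has a representation
\eqref{eq_sharp} by an element of $\calA(r)$. Elements of $\calA(r)$
attain their maximum modulus on $rL\subset F_j(\Sigma_y)$, so the
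representation is unique and contractive. It therefore extends to a
unital homomorphism $\sharp:R_n\to\calA(r)$ satisfying
\eqref{eq_sharp}.

This homomorphism preserves one-sided inverses. Hence
Proposition~\ref{prop_max} applies to
$G_P^\sharp,G_Q^\sharp,\widetilde G_Q^\sharp$, and gives
$$
\kappa_y(P,Q)=\kappa_{F_j(y)}\leq\max_{w\in rL}\kappa_w
\leq\max_{x\in\Sigma_y}\kappa_x(P,Q)\leq\kappa(P,Q).
$$
This is (ii).
\end{proof}

\subsection{Nonexistence when $p+m>n$}

\begin{theorem}\label{thm_negative}
Let $R$ be an algebra containing $z$. Suppose that
$F\in R^{p\times m}$ is continuous on $\mT\setminus\{-1\}$ and
satisfies \eqref{eq_saw}. Then $\mS(R,p,m)$ carries no $\nu$-metric.
\end{theorem}

\begin{proof}
For plants $P,Q$ with entries in $R$ we take the denominators to be
$I$, so that $G_P^*G_Q=I+P^*Q$. Put $E=F(1)$, a matrix of rank one and
norm one. We join $(0,0)$ to $(E,-2zE)$ by a path as in
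Lemma~\ref{lem_path}.

First move from $(0,0)$ to $(F,0)$ along $(tF,0)$. Next consider the
pairs $(F,-xe^{-i\alpha}zF)$, with $x\geq0$ and $\alpha$ real. For
these,
$$
\det(I+P^*Q)(e^{i\theta})=1-xe^{i(\theta-\alpha)}e^{2\theta}.
$$
This vanishes at $\theta\in[-\pi,\pi]$ only if
$\theta\equiv\alpha\pmod{2\pi}$ and $x=e^{-2\theta}$. Keeping
$\alpha=3\pi/2$, increase $x$ from $0$ to $2$. No zero occurs, since
$e^\pi>2$. Keeping $x=2$, decrease $\alpha$ from $3\pi/2$ to $0$. The
relevant values of $\theta$ lie in $[-\pi,-\pi/2]\cup[0,\pi]$, where
$e^{-2\theta}\neq2$, so again no zero occurs. We have reached
$(F,-2zF)$.

Finally follow $(F_t,-2zF_t)$, where $F_t=(1-t)F+tE$. On a small arc
about $z=1$, the matrix $I-2zF_t^*F_t$ is uniformly close to the
invertible matrix $I-2E^*E$. Off that arc, its eigenvalues have
modulus at least $\operatorname{dist}(\overline z,[0,\infty))$, which
is bounded below. This completes the path.

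If $d$ is a $\nu$-metric, Lemma~\ref{lem_path} now gives
$d(E,-2zE)<1$. Take $C=-E^*$. Then $H(E,C)$ is an orthogonal
projection, so $\mu_{E,C}=1$. For $Q=-2zE$ we have
$\det(I-CQ)=1-2z$, so $\mu_{Q,C}=0$. This contradicts (V3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_size}]
The case $p+m\leq n$ is Theorem~\ref{thm_positive}. If $p+m>n$, let
$j=\min\{p,n\}$. Then $n+1-j\leq m$, so $F_j$ can be padded with zeros
to size $p\times m$. After a rotation of the disk,
Theorem~\ref{thm_negative} applies.
\end{proof}

\begin{remark}\label{rem_finite}
In the definition of $R^0$, replace $QA$ by the polynomials in $z$,
and retain only the column $F_{n,1}$. This gives an algebra $R_n'$
with $n+1$ generators. The proofs above apply unchanged. They show
that $\mS(R_n',p,m)$ carries a $\nu$-metric when $p+m\leq n$, and that
$\mS(R_n',n,1)$ does not.
\end{remark}

\begin{remark}\label{rem_Sasane}
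The formula in Theorem~\ref{thm_positive} is the one proposed for
$H^\infty$ in \cite{Sas1,FS}. In every size it satisfies (V1) and
(V2), and it assigns distance $1$ to the pair $(E,-2zE)$. The path
above therefore shows that it violates the triangle inequality over
$R_n$ when $p+m>n$. Taking $F=(1+s)^{2i}$ shows the same for scalar
plants over $H^\infty$, contrary to \cite[Theorem~3.15]{Sas1}. That
theorem is deduced from \cite{BS1}, with $S$ an algebra of functions
on an annulus. The abstract result requires $G_P^*G_P=I$ in $S$,
whereas normalized factorizations over $H^\infty$ are only guaranteed
to satisfy this identity on $\mT$.
\end{remark}

\section{The $\nu$-metric in all sizes}\label{sec_all}

To prove Theorem~\ref{thm_all}, we must turn an arbitrary continuous
logarithm into a path of pairs of plants, while keeping the number of
outputs under control. We do this with a standard property of the
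Bargmann projection: it nearly commutes with multiplication by slowly
varying functions. For this projection, and for the Weierstrass
function used below, see \cite{Zhu}.

Let $K\subset\mC^k$ be compact. Call a pair $(A,B)$ of entire maps
$\mC^k\to\mC^{k+1}$ {\em admissible} if $A^*B$ has no zero on $K$. Let
$\mathbf e$ be the last standard basis vector of $\mC^{k+1}$.

\begin{lemma}\label{lem_Fock}
Let $a,b$ be polynomials without zeros on $K$, with $a=be^g$ on $K$
for some $g\in C(K)$. Then there is a piecewise linear path of
admissible polynomial pairs $(A_t,B_t)$ with $A_0=B_0$ and
$(A_1,B_1)=(b\mathbf e,a\mathbf e)$.
\end{lemma}

\begin{proof}
Admissibility is an open condition for the uniform norm on $K$. So it
suffices to find a path of admissible entire pairs, continuous in that
norm, with these properties at the ends. One then approximates it by a
polygon whose vertices are Taylor polynomials.

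Let $\sigma_0$ be the Weierstrass sigma function of the lattice
$\sqrt\pi(\mZ+i\mZ)$, and let
$\sigma_1(\zeta)=e^\zeta\sigma_0(\zeta-1)$. These two functions have
no common zero, and both $|\sigma_0(\zeta)|e^{-|\zeta|^2/2}$ and
$|\sigma_1(\zeta)|e^{-|\zeta|^2/2}$ are doubly periodic. For
$\zeta\in\mC^k$, let $\Theta(\zeta)\in\mC^{k+1}$ be the coefficient
vector of the polynomial
$$
x\mapsto\prod_{j=1}^k\big(\sigma_0(\zeta_j)+x\,\sigma_1(\zeta_j)\big).
$$
By compactness and homogeneity, its norm is comparable to the product
of the norms of the $k$ factors. So there are constants $c_1,c_2>0$
with
\begin{equation}\label{eq_Theta}
c_1e^{|\zeta|^2/2}\leq|\Theta(\zeta)|\leq c_2e^{|\zeta|^2/2}
\qquad(\zeta\in\mC^k).
\end{equation}
Composing with an invertible linear map, we arrange that
$\Theta(0)=\mathbf e$.

Extend $g$ to a continuous function of compact support on $\mC^k$, and
put $u_t=e^{tg}$ for $0\leq t\leq1$. For $\lambda>0$ define the entire
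maps
$$
U_t(w):=\pi^{-k}\int_{\mC^k}u_t(\eta/\lambda)\,\Theta(\eta)\,
e^{\langle\lambda w,\eta\rangle-|\eta|^2}\,d\eta ,
$$
where $d\eta$ is Lebesgue measure. The reproducing formula gives
$U_0(w)=\Theta(\lambda w)$. By \eqref{eq_Theta},
$$
\big|\Theta(\eta)e^{\langle\lambda w,\eta\rangle-|\eta|^2}\big|
\leq\frac{c_2}{c_1}\,|U_0(w)|\,e^{-|\eta-\lambda w|^2/2}.
$$
Hence $U_t$ is continuous in $t$, uniformly on $K$, and
$$
|U_t(w)-u_t(w)U_0(w)|\leq\frac{c_2|U_0(w)|}{c_1\pi^k}
\int_{\mC^k}|u_t(w+\xi/\lambda)-u_t(w)|\,e^{-|\xi|^2/2}\,d\xi .
$$
The $u_t$ are uniformly equicontinuous, and their moduli are bounded
above and below. So we can fix $\lambda$ so large that, for all $t$,
\begin{equation}\label{eq_close}
|U_t-u_tU_0|\leq\tfrac12|u_t||U_0| .
\end{equation}

By \eqref{eq_close}, the pairs $(bU_0,bU_t)$ are admissible. Since
$a=bu_1$ on $K$, so is every pair on the segment from $(bU_0,bU_1)$ to
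$(bU_0,aU_0)$. Finally, as $\Theta$ has no zeros, the pairs
$\big(b(w)\Theta(t\lambda w),\,a(w)\Theta(t\lambda w)\big)$ are
admissible. As $t$ decreases from $1$ to $0$, they lead to
$(b\mathbf e,a\mathbf e)$.
\end{proof}

We will use twice that
\begin{equation}\label{eq_open}
(R\cap\inv C(X))\setminus\inv R\quad\text{is open in }R.
\end{equation}
Indeed, if elements of $\inv R$ converge to $f\in\inv C(X)$, then
their inverses converge in $C(X)$, and so $1/f\in R$.

\begin{proposition}\label{prop_log}
Let $F\in R^k$ and $K=F(X)$. Suppose that $a,b$ are polynomials with
$b(F)\in\inv R$ and $a(F)\notin\inv R$, and that $a=be^g$ on $K$ for
some $g\in C(K)$. Then $\mS(R,k,1)$ carries no $\nu$-metric.
\end{proposition}

\begin{proof}
Take the path from Lemma~\ref{lem_Fock}. The values $A_t(w)$ and
$B_t(w)$, for $t\in[0,1]$ and $w\in\mC^k$, depend piecewise smoothly
on $2k+1$ real parameters. So they form a null set in $\mC^{k+1}$. The
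last coordinates of $A_t(F(0))$ and $B_t(F(0))$ form a null set in
$\mC$. Hence there are arbitrarily small vectors
$c=(c',c'')\in\mC^k\times\mC$ such that, for all $t$:
\begin{itemize}
\item the pair $(A_t-c,B_t-c)$ is admissible;
\item $A_t-c$ and $B_t-c$ have no zero in $\mC^k$;
\item the last entries of $A_t(F)-c$ and $B_t(F)-c$ are nonzero
elements of $R$.
\end{itemize}

By the Nullstellensatz and the Quillen--Suslin theorem \cite{Lam}, a
polynomial column with no zero in $\mC^k$ is the last column of a
square polynomial matrix with polynomial inverse. The last row of the
inverse is a left inverse of the column. The other rows form a right
invertible matrix annihilating it. Substituting $F$, we see that
$$
G_{P_t}:=A_t(F)-c,\qquad G_{Q_t}:=B_t(F)-c
$$
define plants in $\mS(R,k,1)$. If $d$ is a $\nu$-metric, then
Lemma~\ref{lem_path} gives $d(P_1,Q_1)=\kappa(P_1,Q_1)$, where
$$
P_1=\frac{-c'}{b(F)-c''},\qquad Q_1=\frac{-c'}{a(F)-c''}.
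$$
Let $c\to0$. Since $a$ and $b$ have no zeros on $K$, we have
$\kappa(P_1,Q_1)\to0$. The plant $P_1$ is eventually stable and tends
to $0$, so $\mu_{P_1,0}\to1$. But by \eqref{eq_open},
$a(F)-c''\notin\inv R$ for small $c$, so $\mu_{Q_1,0}=0$. This
contradicts (V3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_all}]
Assume (c), and let $\Gamma=\{he^g:h\in\inv R,\ g\in C(X)\}$. This is
an open subgroup of $\inv C(X)$, and (c) gives $R\cap\Gamma=\inv R$.
Proposition~\ref{prop_exist}, with $Y=X$, yields (a). We also obtain
(d), with $S=C(X)$ and $\iota$ the quotient map onto $\inv S/\Gamma$;
here $\iota(a^*)=-\iota(a)$ because $a^*a\in\Gamma$. Conversely, (d)
implies (c), since a locally constant homomorphism vanishes on
exponentials. Trivially (a) implies (b).

Suppose that (c) fails for $f=e^g$. Approximate $g$ by a polynomial
$g_0$ in finitely many elements $f_1=f,f_2,\dots,f_k$ of $R$ and their
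conjugates, so closely that $\|fe^{-g_0}-1\|_\infty<1$. Put
$F=(f_1,\dots,f_k)$. Then the coordinate $w_1$ has a continuous
logarithm on $F(X)$. Proposition~\ref{prop_log}, with $a=w_1$ and
$b=1$, shows that (b) fails.

Now suppose that (c) fails and that $F\in R^k$ generates $R$. The
exponentials form an open subset of $C(X)$. So by \eqref{eq_open} we
may take the counterexample to (c) in the form $a(F)/b(F)$, with
$b(F)\in\inv R$. A character of $R$ is determined by its value at $F$,
so $F:X\to F(X)$ is a homeomorphism. Thus Proposition~\ref{prop_log}
applies with this $k$, and $\mS(R,k,1)$ carries no $\nu$-metric.

The last assertion of the theorem follows from
Remark~\ref{rem_finite}, with $n=k-1$.
\end{proof}

We do not know whether $\mS(R,k-1,1)$ would suffice as a test space.

\section{Vinnicombe's formula when $R\not\subset QA$}\label{sec_QA}

We need the following form of Hartman's theorem on compact Hankel
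operators; see \cite[Part B]{Nik}.

\begin{proposition}\label{prop_Hartman}
For $f\in H^\infty$, the operator $T_f^*T_f-T_fT_f^*$ is nonnegative.
It is compact if and only if $\overline f\in H^\infty+C(\mT)$, that
is, $f\in QA$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm_QA}]
If $R\subset QA$, then $d_V$ is a metric by \cite{BS2}. Conversely,
suppose that $d_V$ is a metric on $\mS(R,p,m)$. It satisfies (V1). It
also satisfies (V2), because $T_{G_P^*G_P}$ is invertible.

Let $f\in R$. To show that $f\in QA$, we may add a constant and assume
$f\in\inv R$. Let $\Omega$ be the set of $(\alpha,\beta)\in\mR^2$ such
that $1+\alpha x+\beta x^2>0$ for all $x\geq0$. It is convex and
contains $(1,1)$. Consider the plants
$$
P=\begin{bmatrix}f&f^2\end{bmatrix},\qquad
Q=\begin{bmatrix}\alpha f&\beta f^2\end{bmatrix}
\qquad((\alpha,\beta)\in\Omega),
$$
padded with zeros to size $p\times m$. We have
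$$
\det(I+P^*Q)=1+\alpha|f|^2+\beta|f|^4\in\inv L^\infty .
$$
By Lemma~\ref{lem_path}, $d_V(P,Q)<1$ throughout $\Omega$. So
$I+T_P^*T_Q$ is Fredholm, and hence so is $I+T_QT_P^*$.

Let $t$ be the image of $T_f$ in the Calkin algebra, and let $h=tt^*$.
We have shown that the selfadjoint element $1+\alpha h+\beta t^2t^{*2}$
is invertible throughout $\Omega$. It is positive at $(1,1)$, and
therefore positive throughout $\Omega$. For $x\in\mR$, take
$(\alpha,\beta)=(-2x,1)/(x^2+\epsilon)$, multiply by $x^2+\epsilon$,
and let $\epsilon\downarrow0$. The result is
$$
(h-x)^2\geq b,\qquad\text{where}\quad
b:=h^2-t^2t^{*2}=t(t^*t-tt^*)t^*\geq0 .
$$

Represent the Calkin algebra faithfully on a Hilbert space. Split
$[0,\|h\|]$ into $q$ disjoint intervals of equal length, and let
$e_1,\dots,e_q$ be the corresponding spectral projections of $h$.
Taking $x$ in the $j$th interval gives $\|b^{1/2}e_j\|\leq\|h\|/q$.
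Hence
$$
\|b\|=\Big\|\sum_{j=1}^qb^{1/2}e_jb^{1/2}\Big\|\leq\frac{\|h\|^2}{q}.
$$
Thus $b=0$. Since $t$ is invertible, it is normal, and
Proposition~\ref{prop_Hartman} gives $f\in QA$.
\end{proof}

\begin{remark}
The hypothesis $m\geq2$ is needed. Let $\vartheta$ be an infinite
Blaschke product with $\vartheta(0)=0$, and let $R$ consist of the
functions $a\circ\vartheta$, with $a$ in the disk algebra $A(\mD)$.
Then $R\not\subset QA$. For scalar $\varphi\in C(\mT)$, the operator
$T_{\varphi\circ\vartheta}$ is unitarily equivalent to an infinite
direct sum of copies of $T_\varphi$. So it is Fredholm of index $0$
exactly when $T_\varphi$ is invertible, that is, when $\varphi$ has no
zeros and winding number $0$. Hence $d_V$ on $\mS(R,p,1)$ is a copy of
the usual $\nu$-metric on $\mS(A(\mD),p,1)$.
\end{remark}

Taken together, the three theorems give the following picture.

\begin{corollary}
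Let $n\geq2$. Then $\mS(R_n,p,m)$ carries a $\nu$-metric exactly when
$p+m\leq n$. However, no $C^*$-subalgebra of $L^\infty$ has an index
satisfying {\em (A1)--(A4)} for $R_n$, and $d_V$ is not a metric on
$\mS(R_n,p,m)$ for any $m\geq2$.
\end{corollary}

\end{document}
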